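# The Supremum-Norm Test for Equality of Covariance Functions with an Arbitrary Number of Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo, Zhou and Zhang (2016) obtained the null limit of a supremum-norm statistic for comparing $k$ covariance functions, with $k$ fixed and all group sizes $n_i$ growing at the same rate. We determine exactly for which designs their approximation is valid. Let $h$ be the average of $1/(n_i-1)$. For Gaussian data with bounded paths, the normalized error is $O(h^{1/4})$, with a constant free of $k$ and the $n_i$. Conversely, for every such covariance function the approximation fails unless $h\to0$. Thus $k$ may grow arbitrarily fast. Under Hölder conditions we also find the design condition for non-Gaussian data and for the bootstrap. With equal, growing group sizes, the non-parametric bootstrap of that paper has correct asymptotic size if and only if $k=o(n_1^2)$. A simple modification removes this restriction.

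Short Title: Comparing many covariance functions

## 1 Introduction

Samples of curves are often compared across subjects, sites or batches, and many procedures for doing so assume a common covariance function. To check this assumption, Guo, Zhou and Zhang (2016), hereafter GZZ, proposed the supremum $T_{\max}$ of the between-group sum of squares of the sample covariance functions. Their main theorem says that, for Gaussian data, $T_{\max}$ converges to the supremum $T_0$ of a chi-square field. It requires a fixed number $k$ of groups of proportional sizes. The number of groups is also fixed in Paparoditis and Sapatinas (2016), Boente et al. (2018) and Dette and Kokot (2022).

Designs with many groups have been studied for scalar means by Boos and Brownie (1995) and for mean functions by Jiménez-Gamero and Franco-Pereira (2021). For supremum statistics, the closest tools are general Gaussian approximations. Chernozhukov et al. (2026) and Lopes and Masini (2026) obtain nearly root-$n$ bounds for rectangles, and hence polyhedra, with any covariance. These bounds grow with the logarithm of the number of faces. Approximating a ball in $\mathbb R^{k-1}$ takes exponentially many faces, so this route limits $k$ to a power of the group size. The entropy-free bounds of Giessing (2023) involve an envelope, which here also grows with $k$.

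In this paper we bound the error of the GZZ approximation uniformly in $k$, with no smoothness assumption, and show that the resulting condition on the design is necessary. To our knowledge both results are new. We also show that the bootstrap recommended by GZZ can fail when their limit approximation is still valid, and we repair it.

Section 2 states the results and Section 3 gives analytic examples. The proofs are in the Appendix.

## 2 Main Results

We observe $y_{ij}(t)=\eta_i(t)+v_{ij}(t)$, $t\in\mathcal T$, for $j=1,\dots,n_i$ and $i=1,\dots,k$, where $k\ge2$ and $n_i\ge2$. We work under the null hypothesis, with the $v_{ij}$ independent copies of a centered process $v$ with covariance function $\gamma$. Put
$$n=\sum_i n_i,\qquad m_i=n_i-1,\qquad h=\frac1k\sum_{i=1}^k\frac1{m_i}.$$
Let $\hat\gamma_i$ be the unbiased sample covariance function of group $i$ and $\hat\gamma=\sum_i m_i\hat\gamma_i/(n-k)$. The statistic and its approximation are
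$$T_{\max}=\sup_{s,t}SSB(s,t),\qquad SSB=\sum_{i=1}^k m_i(\hat\gamma_i-\hat\gamma)^2,\qquad T_0=\sup_{s,t}\sum_{i=1}^{k-1}w_i^2(s,t).$$
Here the $w_i$ are independent $GP(0,\varpi)$ fields, and $\varpi$ is the covariance function of $v(s)v(t)$. For Gaussian $v$,
$$\varpi[(s,t),(s',t')]=\gamma(s,s')\gamma(t,t')+\gamma(s,t')\gamma(s',t).$$
Let $C_\alpha$ be the upper $\alpha$-quantile of $T_0$. Let $d_W(U,V)=\int|P(U\le c)-P(V\le c)|\,dc$ be the Wasserstein distance. The letter $C$ denotes absolute constants.

### Assumption A

1. The process $v$ is Gaussian.
2. $0<\sigma^2=\sup_t\gamma(t,t)<\infty$ and $r=\sigma^{-2}\,\mathrm E\sup_t v(t)^2<\infty$.

Suprema are taken over a countable set, such as a grid of any size or a dense subset of an interval. Assumption A2 says only that $v$ is nonzero with bounded paths. Up to constants, $r\ge1$ is the effective rank of Koltchinskii and Lounici (2017). Boundedness is needed for $T_0$ to be finite, since $w_1(\cdot,t)$ is distributed as $\gamma(t,t)^{1/2}v+g\gamma(\cdot,t)$ with $g$ an independent standard normal variable.

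**Theorem 1.** *Under Assumption A, for all $k$ and all $n_1,\dots,n_k$,*
$$\frac{d_W(T_{\max},T_0)}{\sigma^4\sqrt k}\le C r^4h^{1/4}.\tag{2.1}$$
*If also $\sigma_*^2=\inf_t\gamma(t,t)>0$, then*
$$\sup_{0<\alpha\le1/2}|P(T_{\max}>C_\alpha)-\alpha|\le Cr^4(\sigma/\sigma_*)^8h^{1/8}.\tag{2.2}$$

The variable $T_0$ lies near $2\sigma^4k$, and $\sigma^4\sqrt k$ is the scale of its fluctuations. In the setting of GZZ, $k$ is fixed and $h=O(1/n)$, so (2.1) contains their Theorem 1. We do not claim that the exponents are optimal. For fixed $k$ and a fixed grid, faster rates are known. The condition $h\to0$, however, cannot be weakened for any covariance function.

**Theorem 2.** *Fix $v$ satisfying Assumption A. Along any sequence of designs, the left side of (2.1) tends to zero if and only if $h\to0$. If $\sigma_*>0$, the same holds for the left side of (2.2).*

Our remaining results are asymptotic and use some smoothness.

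### Assumption B

The set $\mathcal T$ is a compact interval, $v$ has continuous paths, and $\varpi\not\equiv0$. For some $\varrho\in(0,1]$ and every $p<\infty$ there is $K_p$ with $\|v(t)\|_p\le K_p$ and $\|v(s)-v(t)\|_p\le K_p|s-t|^\varrho$.

Let $V(s,t)=\operatorname{Var}\{v(s)v(t)\}$, and let $\mathcal M$ be the set where $V$ attains its maximum. Define the fourth cumulant function
$$c_4(s,t)=V(s,t)-\gamma(s,s)\gamma(t,t)-\gamma(s,t)^2.$$

**Theorem 3.** *Suppose Assumption B holds and $h\to0$. If $\sqrt k\,h\to0$, then*
$$\sup_c|P(T_{\max}\le c)-P(T_0\le c)|\to0.$$
*If $c_4>0$ on $\mathcal M$, or $c_4<0$ on $\mathcal M$, the condition $\sqrt k\,h\to0$ is also necessary.*

Gaussianity therefore cannot simply be dropped from Theorem 1.

GZZ describe two ways to estimate the critical value. The parametric bootstrap (PB) simulates $T_0$ with $\hat\gamma$ in place of $\gamma$. The non-parametric bootstrap (NPB) draws $n_i$ curves $v^*_{ij}$ for group $i$, with replacement, from the pooled residuals $\hat v_{ij}=y_{ij}-\bar y_i$. It then recomputes the statistic from
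$$\hat\gamma_i^*(s,t)=m_i^{-1}\sum_jv^*_{ij}(s)v^*_{ij}(t).$$
We add a *modified NPB*, which uses the same formula but draws $m_i$ curves from the pool of rescaled residuals $(n_i/m_i)^{1/2}\hat v_{ij}$. Such rescaling is a familiar device in regression with many parameters (Bickel and Freedman 1983). Let $C^*_\alpha$ denote the bootstrap critical value, and put
$$\Delta=\frac{3(1+h)}n\sum_{i=1}^k\frac{m_i^2}{n_i}-3+\frac kn .$$

**Theorem 4.** *Suppose Assumptions A and B hold, $h\to0$ and $0<\alpha<1$.*

*(i) For the PB and the modified NPB, $P(T_{\max}>C_\alpha^*)\to\alpha$.*

*(ii) For the NPB, $P(T_{\max}>C^*_\alpha)\to\alpha$ if and only if $\sqrt k\,\Delta\to0$. This probability tends to $1$ if $\sqrt k\,\Delta\to-\infty$ and to $0$ if $\sqrt k\,\Delta\to+\infty$.*

## 3 Examples

Theorem 1 covers $k$ groups of size $\log\log k$. It also allows $o(k)$ groups to have only two curves each, provided the other group sizes diverge.

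With equal group sizes, $\Delta=-2/n_1$. As $n_1\to\infty$, the NPB is therefore valid exactly when $k=o(n_1^2)$. Suppose $\gamma(t,t)$ has a unique maximizer, as for Brownian motion, and $k/n_1^2\to\lambda$. Formula (A.7) below gives the limiting size $1-\Phi(z_\alpha-\sqrt{\lambda/2})$, where $z_\alpha$ is the upper normal quantile. For $\alpha=0.05$ and $\lambda=1$ this is about $0.17$.

In general $\Delta=3h-5k/n+O(h^2)$. If half of the groups have size $M\to\infty$ and half have size $9M$, then $\Delta\sim2/(3M)$. The size of the NPB then tends to zero when $k/M^2\to\infty$.

## Appendix

Put $b_i=\{m_i/(n-k)\}^{1/2}$, $\Pi=I_k-bb^T$, $\mu_i=m_i^{-1/2}$ and $Q_i=\sqrt{m_i}(\hat\gamma_i-\gamma)$. Then $\Pi$ is an orthogonal projection of rank $k-1$ and $|\mu|^2=kh$. As noted by GZZ, $SSB=|\Pi Q|^2$. If $G_1,\dots,G_k$ are independent $GP(0,\varpi)$ fields, then $\sup|\Pi G|^2$ has the law of $T_0$.

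In Sections A.1–A.3 we scale so that $\sigma=1$. Our bounds do not depend on the number of points, so by monotone convergence it suffices to prove them on finite subsets of $\mathcal T$. We may then write $v(t)=\langle g,x_t\rangle$, with $g$ standard normal and the $x_t$ forming a finite subset $H$ of a Euclidean unit ball. Let $\mathcal A=H\times H$. By Helmert's transformation, we may take, for $a=(x,y)\in\mathcal A$,
$$Q_i(a)=m_i^{-1/2}\{\langle X_ix,X_iy\rangle-m_i\langle x,y\rangle\},\tag{A.1}$$
where the $X_i$ are independent standard Gaussian matrices with $m_i$ rows. We take $G$ independent of them.

### A.1 Auxiliary lemmas

We use four known results; see Pisier (1986), Ledoux and Talagrand (1991) and Talagrand (2014).

- **Pisier's inequality.** If $X,X'$ are independent standard Gaussian arrays and $\Psi$ is a vector-valued polynomial, then $\mathrm E\|\Psi(X)-\mathrm E\Psi(X)\|\le C\,\mathrm E\|D\Psi(X)X'\|$ in any norm.
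- **Chevet's inequality.** For a standard Gaussian matrix $X'$ and a finite set $S$,
$$\mathrm E\max_{x\in H,u\in S}|\langle X'x,u\rangle|\le C\sqrt r\max_{u\in S}|u|+C\,\mathrm E\max_{u\in S}|\langle g,u\rangle|.$$
- **Moment equivalence.** For the norm of a vector-valued Gaussian polynomial of degree at most two, the $L^p$ norm is at most $C_p$ times the $L^1$ norm.
- **The majorizing measure theorem.** There are nested partitions $\mathcal B_\ell$ of $H$, with $\mathcal B_0=\{H\}$ and $|\mathcal B_\ell|\le2^{2^\ell}$, such that $\sum_\ell2^{\ell/2}\operatorname{diam}\mathcal B_\ell(x)\le C\sqrt r$ for all $x$. Here $\mathcal B_\ell(x)$ is the cell containing $x$.

The first lemma controls sums over groups without a factor $\log k$. It iterates the decoupling and comparison argument that van Handel (2017) used for a single sample covariance.

Given a standard Gaussian matrix $X$, define *factors* as follows. The constant $1$ has degree 0. The field $\langle u,Xx\rangle$, with $u$ a fixed unit vector, has degree 1. A field of the form (A.1) has degree 2.

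**Lemma 1.** *Let $(U_i,U_i')$ be independent pairs of factors of degrees $d$ and $d'$. The two members of a pair are built on the same matrix or on independent matrices, with any numbers of rows. For independent random signs $\varepsilon_i$ and $\lambda\in\mathbb R^k$,*
$$\mathrm E\max\Big|\sum_i\varepsilon_i\lambda_iU_iU_i'\Big|\le Cr^{(d+d')/2}|\lambda|,$$
*where the maximum is over all $d+d'$ arguments in $H$.*

*Proof.* In every case $\mathrm EU_iU_i'$ equals a number in $[-1,1]$ times a function of the arguments that is free of $i$ and bounded by 2. The means thus contribute at most $2|\lambda|$. This settles $d+d'=0$, and we proceed by induction on $d+d'$.

Apply Pisier's inequality given the signs. By the product rule and symmetry, it suffices to treat the sum in which $U_i$, with $d\ge1$, is replaced by its derivative. This derivative is a sum of at most two terms $\langle X_i'x,u_i\rangle$. Here $u_i$ is a fixed unit vector if $d=1$, and $u_i=X_iy/\sqrt{m_i}$ if $d=2$. Stacking the $X'_i$ and applying Chevet's inequality conditionally gives the bound
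$$C\sqrt r\,\mathrm E\Big(\sum_i\lambda_i^2\max|u_i|^2\max|U_i'|^2\Big)^{1/2}+C\,\mathrm E\max\Big|\sum_i\varepsilon_i\lambda_i\langle g_i,u_i\rangle U_i'\Big|.$$

We have $\|\max|u_i|\|_4\le Cr^{(d-1)/2}$, because for $d=2$ the variable $\max|u_i|^2$ is at most an average of copies of $\max v^2$. By induction and moment equivalence, $\|\max|U_i'|\|_4\le Cr^{d'/2}$. This bounds the first term.

Given $g_i$, the field $\langle g_i,u_i\rangle$ is a factor of degree $d-1$ times a scalar. The scalar is $\langle g_i,u_i\rangle$ or $|g_i|/\sqrt{m_i}$, and has second moment one. The induction hypothesis bounds the second term. ∎

Since $G_i$ is the limit in law of (A.1) as $m_i\to\infty$, Fatou's lemma allows $G_i$ as a factor of degree 2. Let $Z=\sqrt{1-\theta}\,Q+\sqrt\theta\,G$ with $\theta\in[0,1]$, and let $\xi\sim N(0,I_k)$ be independent of $Q$ and $G$. Symmetrization and moment equivalence give
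$$\begin{gathered}
\big\|\max_a|\langle\lambda,Z(a)\rangle|\big\|_p\le C_pr|\lambda|,\qquad
\mathrm E\max_{a,a'}\Big|\sum_i\xi_i\lambda_iQ_i(a')Z_i(a)\Big|\le Cr^2|\lambda|,\\
\mathrm E\max_a\Big|\sum_{i<k}\{G_i(a)^2-\varpi(a,a)\}\Big|\le Cr^2\sqrt k .
\end{gathered}\tag{A.2}$$

**Lemma 2.** *There are nested partitions $\mathcal P_0=\{\mathcal A\},\mathcal P_1,\dots,\mathcal P_J$ of $\mathcal A$, the last into singletons, with the following properties.*

*(i) If $(x,y),(x',y'),(x'',y'')$ lie in one cell of $\mathcal P_j$, $\delta\in\{x-x',y-y'\}$ and $z\in\{x'',y''\}$, then $|\delta|\le C2^{-j}$ and $|\langle z,\delta\rangle|\le C4^{-j}$.*

*(ii) Attach independent standard normal variables $g_{j,P}$ to the cells, and put $N_a=\sum_{j=1}^J2^{-j}g_{j,\mathcal P_j(a)}$. Then $N^*=\max_a|N_a|$ satisfies $\mathrm EN^*\le C\sqrt r$.*

*Proof.* Let $\ell_j(x)$ be the least $\ell$ with $\operatorname{diam}\mathcal B_\ell(x)\le2^{1-j}$. The sets $\mathcal B_{\ell_j(x)}(x)$ form nested partitions $\mathcal H_j$ of $H$. If $\ell_j(x)=\ell\ge1$, then $2^{1-j}<\operatorname{diam}\mathcal B_{\ell-1}(x)$. Summing geometric series gives
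$$\sum_j2^{-j}2^{\ell_j(x)/2}\le C\sqrt r.$$

Given $\mathcal P_{j-1}$, choose a representative $(x^\circ,y^\circ)$ in each cell. Split the cell according to the $\mathcal H_j$-cells of $x$ and $y$, and the integer parts of the four numbers $4^j\langle z^\circ,z\rangle$, where $z^\circ\in\{x^\circ,y^\circ\}$ and $z\in\{x,y\}$. This defines $\mathcal P_j$, and eventually gives singletons.

In (i) we have $|\delta|\le2^{1-j}$, which suffices if $j=0$. For $j\ge1$, let $z^\circ$ be the coordinate of the parent's representative that corresponds to $z$. Then
$$|\langle z,\delta\rangle|\le|\langle z^\circ,\delta\rangle|+|z-z^\circ||\delta|\le9\cdot4^{-j}.$$

For (ii), assign to each cell of $\mathcal P_j$ the number $\ell=\max\{\ell_j(x),\ell_j(y)\}$. A cell is determined by two cells of $\mathcal H_j$ and the integer parts recorded at levels $1,\dots,j$. So at most $\exp\{C(2^\ell+j^2)\}$ cells have a given pair $(j,\ell)$. By a union bound, the maximum of $|g_{j,P}|/(2^\ell+j^2)^{1/2}$ over all cells has expectation at most $C$. Hence
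$$\mathrm EN^*\le C\max_{x,y}\sum_j2^{-j}\{2^{\ell_j(x)/2}+2^{\ell_j(y)/2}+j\}\le C\sqrt r.\qquad∎$$

Put $D(a,a')=\mathrm E(N_a-N_{a'})^2$ and $Q_i^*=\max_a|Q_i(a)|$. We next integrate by parts along the chain of representatives.

**Lemma 3.** *There are random variables $e_i(a',a)$ such that, for smooth $\varphi$ whose derivatives grow at most polynomially,*
$$\mathrm E\{Q_i(a')\varphi(Q)\}=\sum_a\mathrm E\Big[\{\varpi(a',a)+e_i(a',a)\}\frac{\partial\varphi}{\partial Q_i(a)}\Big].$$
*Each $e_i(a',a)$ is $\mu_i$ times a linear combination of values of $Q_i$. The coefficients are nonrandom, do not depend on $i$, and have absolute sum at most $C$. Moreover,*
$$|e_i(a,a)-e_i(a',a)|\le C\mu_iQ_i^*D(a,a').$$

*Proof.* For $a=(x,y)$, let $(x_j,y_j)$ be the representative of $\mathcal P_j(a)$, so that $(x_J,y_J)=a$. Define
$$B_a=x_0y_0^T+\sum_{j=1}^J\{y_{j-1}(x_j-x_{j-1})^T+x_j(y_j-y_{j-1})^T\}.$$
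By telescoping, $B_a+B_a^T=S_a:=xy^T+yx^T$. With the trace inner product, it follows that
$$Q_i(a')=\mu_i\{\langle X_i,X_iB_{a'}\rangle-\operatorname{div}_{X_i}(X_iB_{a'})\},\qquad\langle B_{a'},S_a\rangle=\varpi(a',a).$$
Also $\nabla_{X_i}Q_i(a)=\mu_iX_iS_a$. Gaussian integration by parts gives the stated identity with
$$e_i(a',a)=m_i^{-1}\langle X_iB_{a'},X_iS_a\rangle-\langle B_{a'},S_a\rangle .$$
A term $z\delta^T$ of $B_{a'}$ contributes
$$\mu_i\{Q_i(z,x)\langle\delta,y\rangle+Q_i(z,y)\langle\delta,x\rangle\}.$$
Here $z\in H$, and the lengths $|\delta|$ sum to at most $C$. This proves the claim about the coefficients.

Now let $a\ne a'$, and let $l$ be the last level at which they share a cell. Then $D(a,a')\ge4^{-l}/2$, and only terms of level $j>l$ remain in $B_a-B_{a'}$. Let $z'\in\{x,y\}$. For a level-$j$ term of $B_a$, Lemma 2(i) at level $j-1$ gives $|\langle\delta,z'\rangle|\le C4^{-j}$. For a term of $B_{a'}$, comparing $z'$ with the corresponding coordinate of $a'$ gives $|\langle\delta,z'\rangle|\le C(4^{-j}+2^{-l-j})$. These bounds sum over $j>l$ to at most $C4^{-l}$. ∎

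The last auxiliary result is a chi-square analogue of the anti-concentration inequality of Chernozhukov et al. (2015).

**Lemma 4.** *If $\sigma_*>0$, then $P(c<T_0\le c+\delta)\le Cr^2\sqrt k\,\delta/(\sigma_*^8c)$ for all $c,\delta>0$.*

*Proof.* Put $s_a^2=\varpi(a,a)\in[\sigma_*^4,2]$ and $W_a=(G_i(a)/s_a)_{i<k}$. Let $Y_a=|W_a|^2-c/s_a^2$ and $M=\max_aY_a$. The event in question implies $0<M\le\delta/\sigma_*^4$. By (A.2),
$$\Lambda:=\mathrm E\max_a\big||W_a|^2-(k-1)\big|\le Cr^2\sqrt k/\sigma_*^4.$$
For $\beta>0$ define
$$F=\beta^{-1}\log\sum_ae^{\beta Y_a},\qquad p_a=e^{\beta(Y_a-F)},\qquad[\![u]\!]=\sum_{a,a'}p_ap_{a'}u(a,a').\tag{A.3}$$

The kernel $\Gamma(a,a')=\varpi(a,a')\langle W_a,W_{a'}\rangle/(s_as_{a'})$ is positive semidefinite. Hence $D'=\Gamma(a,a)+\Gamma(a',a')-2\Gamma(a,a')$ is nonnegative. For smooth $\phi:\mathbb R\to[0,1]$ with bounded derivative, integration by parts gives
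$$\mathrm E\,\phi(F)[\![\,|W_a|^2-(k-1)]\!]=\mathrm E\,\phi'(F)[\![2|W_a|^2-D']\!]+\beta\,\mathrm E\,\phi(F)[\![D']\!].$$

The choice $\phi=1$ shows that $\mathrm E[\![D']\!]\le\Lambda/\beta$. Now let $\phi'\ge0$ be supported in $(0,\infty)$. Drop the last term, use $|W_a|^2\ge Y_a+c/2$, and let $\beta\to\infty$. Since $F$ and $[\![Y_a]\!]$ tend to $M$, we get $c\,\mathrm E\phi'(M)\le\Lambda$. So $M$ has density at most $\Lambda/c$ on $(0,\infty)$. ∎

### A.2 Proof of Theorem 1

We interpolate a smoothed maximum, as in Chatterjee (2005) and Nourdin et al. (2014). Following a standard idea from spin glass theory, we control its derivatives by adding small Gaussian perturbations. The field $N$ removes the dependence on the index set, and the vector $\xi$ removes the dependence on $k$.

Take $Q,G,N,\xi$ independent and put $\eta=h^{1/4}\le1$. With $Z=\sqrt{1-\theta}\,Q+\sqrt\theta\,G$, define
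$$Y_a=\frac{|\Pi Z(a)|^2+2\eta\langle\xi,\Pi Z(a)\rangle}{2\sqrt k}+\eta N_a,\qquad
\omega_a=\frac{\Pi\{Z(a)+\eta\xi\}}{\sqrt k},\qquad\omega_a^\circ=\frac{\Pi Z(a)}{\sqrt k}.$$
The gradient of $Y_a$ is $\omega_a$ with respect to $Z(a)$, and $\eta\omega^\circ_a$ with respect to $\xi$. We use the notation (A.3) for this $Y$.

Let $f(u)=1/(1+e^{-u/\eta})$, so that $f'\ge0$, $\int f'=1$ and $|f''|\le f'/\eta$. Put $\psi_c(\theta)=\mathrm Ef(F-c)$. Below, $f'$ and $f''$ are evaluated at $F-c$.

*Step 1: differentiation.* Differentiate in $\theta$ and integrate by parts, using Lemma 3 for $Q$. The terms containing $\varpi$ cancel, leaving
$$-2\psi_c'(\theta)=\sum_{i,a,a'}\mathrm E\Big[e_i(a',a)\frac{\partial^2f(F-c)}{\partial Z_i(a)\partial Z_i(a')}\Big].$$
Since $\partial p_a/\partial Y_{a'}=\beta p_a(1_{a=a'}-p_{a'})$, the right side equals $I_1+I_2+I_3+I_4$, where
$$\begin{aligned}
I_1&=k^{-1/2}\,\mathrm Ef'\,[\![\textstyle\sum_i\Pi_{ii}e_i(a,a)]\!],\\
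I_2&=\mathrm Ef''\,[\![\textstyle\sum_ie_i(a',a)\omega_{ai}\omega_{a'i}]\!],\\
I_3&=\beta\,\mathrm Ef'\,[\![\textstyle\sum_i\{e_i(a,a)-e_i(a',a)\}\omega_{ai}\omega_{a'i}]\!],\\
I_4&=\beta\,\mathrm Ef'\,[\![\textstyle\sum_ie_i(a,a)\omega_{ai}(\omega_{ai}-\omega_{a'i})]\!].
\end{aligned}$$

*Step 2: the first three terms.* Define
$$K=\frac1k\sum_i\mu_iQ_i^*\Big\{\max_a|(\Pi Z(a))_i|+|(\Pi\xi)_i|\Big\}^2 .$$
This variable is independent of $N$. The rows of $\Pi$ have length at most one, so (A.2) and Hölder's inequality give
$$\mathrm EK\le Cr^3k^{-1}\sum_i\mu_i\le Cr^3\sqrt h.$$
Lemma 3, together with (A.2) for $\lambda_i=\Pi_{ii}\mu_i$, gives
$$\int|I_1|\,dc\le Cr\sqrt h,\qquad\int|I_2|\,dc\le C\,\mathrm EK/\eta,\qquad|I_3|\le C\beta\,\mathrm E\,Kf'[\![D]\!].$$

Integration by parts in $N$ alone gives
$$\mathrm E_Nf'[\![N_a]\!]=\eta\,\mathrm E_Nf''[\![\operatorname{Cov}(N_a,N_{a'})]\!]+\tfrac12\eta\beta\,\mathrm E_Nf'[\![D]\!].$$
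As $\operatorname{Var}N_a\le1$, we obtain $\beta\,\mathrm E_Nf'[\![D]\!]\le2\eta^{-1}\mathrm E_N\{(1+N^*)f'\}$. Therefore
$$\int|I_3|\,dc\le Cr^{7/2}\sqrt h/\eta.$$

*Step 3: the fourth term.* Note that $\omega_a-\omega_{a'}=\omega_a^\circ-\omega_{a'}^\circ$. Integration by parts in $\xi$ gives
$$\mathrm Ef'\,[\![\textstyle\sum_ie_i(a,a)(\xi_i\omega_{ai}-\eta\Pi_{ii}/\sqrt k)]\!]
=\eta\,\mathrm Ef''\,[\![\textstyle\sum_ie_i(a,a)\omega_{ai}\omega^\circ_{a'i}]\!]+\eta I_4 .$$
By Lemma 3, it follows that $\int|I_4|\,dc\le C(\mathrm ER+\mathrm EK)/\eta$, where
$$R=\frac1{\sqrt k}\max_{a,a'}\Big|\sum_i\mu_iQ_i(a')\Big[\xi_iZ_i(a)-\xi_ib_i\langle b,Z(a)\rangle+\eta\{\xi_i(\Pi\xi)_i-\Pi_{ii}\}\Big]\Big|.$$

We bound the expected maxima of the three sums separately.

- The first is at most $Cr^2|\mu|$, by the second inequality in (A.2).
- The second is at most $\mathrm E\{\max_a|\langle b,Z(a)\rangle|\sum_i\mu_ib_i|\xi_i|Q_i^*\}\le Cr^2\sum_i\mu_ib_i\le Cr^2|\mu|$.
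- The third is at most $Cr|\mu|$, by the first inequality in (A.2) applied given $\xi$.

Thus $\mathrm ER\le Cr^2\sqrt h$.

*Step 4: removing the perturbations.* Integrating over $\theta$, we have shown that
$$\int|\psi_c(1)-\psi_c(0)|\,dc\le Cr^{7/2}\sqrt h/\eta$$
for every $\beta$. The left side is the Wasserstein distance between the laws of $F+\eta\zeta$ at $\theta=0$ and $\theta=1$, where $\zeta$ is an independent standard logistic variable. By Lemma 2, and (A.2) with $\lambda=\Pi\xi$,
$$\mathrm E\Big|F+\eta\zeta-\max_a\frac{|\Pi Z(a)|^2}{2\sqrt k}\Big|\le Cr\eta+\frac{\log|\mathcal A|}\beta .$$
Letting $\beta\to\infty$ and recalling that $\eta=h^{1/4}$ proves (2.1).

For (2.2), return to the full index set. There $T_0$ stochastically dominates $\chi^2_{k-1}$, whose median is at least $(k-1)/3$. So $C_\alpha\ge k/6$. By Lemma 4, $P(T_0>C_\alpha)=\alpha$. For any $\delta>0$,
$$|P(T_{\max}>C_\alpha)-\alpha|\le d_W(T_{\max},T_0)/\delta+P(C_\alpha-\delta<T_0\le C_\alpha+\delta).$$
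Take $\delta=\sqrt k\,h^{1/8}/12$ and apply (2.1) and Lemma 4. ∎

### A.3 Proof of Theorem 2

Sufficiency follows from Theorem 1. For necessity, pass to a subsequence along which $h\to h_0>0$ and $k$ is either constant or tends to infinity. It is enough to find $\epsilon>0$ and thresholds $c$ such that, eventually,
$$P(T_0>c)\le\tfrac12,\qquad P(T_{\max}>c+\sqrt k)\ge P(T_0>c)+\epsilon.\tag{A.4}$$
Then $d_W(T_{\max},T_0)\ge\epsilon\sqrt k$, and the size error at $\alpha=P(T_0>c)$ is at least $\epsilon$.

Let $z_i=(\chi^2_{m_i}-m_i)/\sqrt{m_i}$ be independent and put $S=|\Pi z|^2$. The variable $SSB(t,t)$ has the law of $\gamma(t,t)^2S$. Letting $\gamma(t,t)$ approach 1 shows that $P(T_{\max}>u)\ge P(S>u)$ for all $u$.

*Constant $k$.* The smallest $m_i$, say $m_1$, is at most $1/h$, and $\Pi_{11}\ge1/2$. We have $\sqrt S\ge|(\Pi z)_1|=|\Pi_{11}z_1+z'|$, where $z'$ is centered, independent of $z_1$, and has variance at most 2. Thus
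$$P(\sqrt S>u)\ge\tfrac12P(z_1>2u+4).$$
As $m_1$ is bounded, this is at least a fixed exponential function of $-u$. The law of $\sqrt{T_0}$ is fixed and has a Gaussian tail, by Fernique's theorem. So (A.4) holds for a large constant $c$.

*Diverging $k$.* We have $S=\sum_iz_i^2-\langle b,z\rangle^2$ and $\mathrm E\langle b,z\rangle^2=2$. The $z_i^2$ have mean 2, variance $8+48/m_i$ and uniformly bounded third moments. Hence
$$(S-2k)/\sqrt k\xrightarrow{d}N(0,8+48h_0).$$

For $T_0$ we use the following inequality of Einmahl and Li (2008). Let $A_i$ be independent centered random vectors in a separable Banach space. Let $\Lambda$ be the supremum of the variances of norm-one linear functionals of $\sum A_i$. For $\delta,u>0$,
$$P\Big(\big\|\textstyle\sum A_i\big\|\ge2\mathrm E\big\|\sum A_i\big\|+u\Big)\le e^{-u^2/\{(2+\delta)\Lambda\}}+C_\delta u^{-3}\sum\mathrm E\|A_i\|^3 .$$

Apply it on finite index sets to $A_i(a)=G_i(a)^2-\varpi(a,a)$, $i<k$, with $\Lambda\le8k$ and $\delta=6h_0$. By (A.2), the threshold $c=2k+(Cr^2+x)\sqrt k$ satisfies
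$$\limsup P(T_0>c)\le\exp\{-x^2/(16+48h_0)\}.$$
On the other hand, as $x\to\infty$,
$$\lim P(S>c+\sqrt k)=\exp\{-(1+o(1))x^2/(16+96h_0)\}.$$
A large fixed $x$ gives (A.4). ∎

### A.4 Proofs of Theorems 3 and 4

By passing to subsequences, we may again assume that $k$ is constant or tends to infinity. Let $\mathbb G$ be a continuous $GP(0,2\varpi^2)$ field and $L=\max_{\mathcal M}\mathbb G$.

The variable $L$ is the maximum of a continuous Gaussian field of constant positive variance. For fixed $k$, $\sqrt{T_0}$ is the norm of a nonzero centered Gaussian vector in a separable Banach space. Both therefore have continuous distribution functions (Tsirel'son 1975). Their supports are intervals, because the support of a Gaussian measure is connected.

**Lemma 5.** *Let $h\to0$. For each design, let $U_1,\dots,U_k$ be independent, centered, continuous fields on $\mathcal T^2$. Suppose that, for fixed $K$, $\varrho'\in(0,1]$ and $p=8/\varrho'$,*
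$$\|U_i(a)\|_p\le K,\qquad\|U_i(a)-U_i(a')\|_p\le K|a-a'|^{\varrho'}.$$
*Suppose also that the finite-dimensional laws of $U_i$ tend to those of $GP(0,\varpi)$ along every choice of $i$ with $m_i\to\infty$. Then:*

*(i) $\mathrm E\sup_a|\langle\lambda,U(a)\rangle|=O(|\lambda|)$, uniformly in $\lambda$.*

*(ii) If $k$ is constant, $\sup|\Pi U|^2\xrightarrow{d}T_0$.*

*(iii) If $k\to\infty$, then $(|\Pi U|^2-\mathrm E|\Pi U|^2)/\sqrt k\xrightarrow{d}\mathbb G$ in $C(\mathcal T^2)$.*

*Proof.* For independent centered $A_i$ and $q\ge2$, the Marcinkiewicz–Zygmund inequality gives
$$\Big\|\sum\lambda_iA_i\Big\|_q\le C_q|\lambda|\max_i\|A_i\|_q.\tag{A.5}$$
Together with Kolmogorov's continuity theorem, this proves (i).

For constant $k$, every $m_i$ diverges and each $U_i$ is tight. Along subsequences, $\Pi$ converges to a projection of rank $k-1$. This proves (ii).

For (iii), write $|\Pi U|^2=\sum U_i^2-\langle b,U\rangle^2$. The last term and its mean are negligible by (i) and (A.5). By (A.5) with $q=p/2$, the field $k^{-1/2}\sum(U_i^2-\mathrm EU_i^2)$ satisfies Kolmogorov's tightness criterion.

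For each $M$, the fraction of groups with $m_i\le M$ is at most $Mh\to0$. By uniform integrability, the covariance function of this field therefore tends to $2\varpi^2$. Lyapunov's theorem gives the finite-dimensional limits. ∎

We also use an elementary localization. Suppose the nonrandom functions $D_k\le0$ vanish on $\mathcal M$ and tend to $-\infty$ uniformly outside each neighborhood of $\mathcal M$. If $W_k\xrightarrow{d}W$ in $C(\mathcal T^2)$, then Skorokhod's representation and continuity of $W$ give
$$\sup(D_k+W_k)\xrightarrow{d}\max_{\mathcal M}W.\tag{A.6}$$

**Proof of Theorem 3.** We have
$$Q_i=m_i^{-1/2}\Big\{\sum_j(v_{ij}\otimes v_{ij}-\gamma)-(n_i\bar v_i\otimes\bar v_i-\gamma)\Big\}.$$
By (A.5) and the central limit theorem, Lemma 5 applies to $Q$. It also applies to $G$. This settles the case of constant $k$.

Let $k\to\infty$ and $V^*=\max V$. By Lemma 5 and (A.6),
$$\{T_0-(k-1)V^*\}/\sqrt k\xrightarrow{d}L.$$
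The variance formula for a sample covariance gives $\operatorname{Var}Q_i=V-c_4/n_i$. Hence
$$\frac{T_{\max}-(k-1)V^*}{\sqrt k}=\sup\Big\{\frac{k-1}{\sqrt k}(V-V^*)-\tau_kc_4+W_k\Big\},\qquad\tau_k=\frac1{\sqrt k}\sum_i\frac{\Pi_{ii}}{n_i},$$
where $W_k\xrightarrow{d}\mathbb G$ and $\sqrt k\,h/2-k^{-1/2}\le\tau_k\le\sqrt k\,h$.

If $\tau_k\to\tau<\infty$, the limit is $\max_{\mathcal M}(\mathbb G-\tau c_4)$. This equals $L$ if $\tau=0$. Under the sign condition, its mean differs from that of $L$ if $\tau>0$.

If $\tau_k\to\infty$ and $c_4<0$ on $\mathcal M$, the supremum tends to $+\infty$. If instead $c_4>0$ on $\mathcal M$, it tends to $-\infty$. Indeed, $c_4$ is bounded away from zero near $\mathcal M$, and elsewhere the first term dominates because $\tau_k=o(\sqrt k)$. ∎

**Proof of Theorem 4.** Consider first the two resampling methods. A curve in the pool that comes from group $i$ is Gaussian with covariance $\kappa_i\gamma$. Here $\kappa_i=m_i/n_i$ for the NPB and $\kappa_i=1$ for the modified NPB. Put $\bar\kappa_l=n^{-1}\sum_in_i\kappa_i^l$ for $l=1,2$. Since $k/n\le h$, both numbers tend to one.

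The empirical second and fourth moment functions of the pool are uniformly within $O_P(n^{-1/2})$ of their expectations. To see this, note that $\bar v_i$ and its Hölder increments are $O(n_i^{-1/2})$ in every $L^p$. Replacing $\hat v_{ij}$ by $v_{ij}$ thus changes a group sum by $O(\sqrt{n_i})$. By (A.5), each centered group sum and its Hölder increments are then $O(\sqrt{n_i})$. Now apply (A.5) across groups, and Kolmogorov's theorem.

In particular, the bootstrap mean $\tilde\gamma$ and variance $\tilde V$ of $v^*(s)v^*(t)$ satisfy, uniformly,
$$\begin{aligned}
\tilde\gamma&=\bar\kappa_1\gamma+O_P(n^{-1/2}),\\
\tilde V&=\bar\kappa_2\gamma(s,s)\gamma(t,t)+(2\bar\kappa_2-\bar\kappa_1^2)\gamma(s,t)^2+O_P(n^{-1/2}).
\end{aligned}$$
The bootstrap covariance function of $v^*\otimes v^*$ tends uniformly to $\varpi$ in probability. The pool average of any fixed power of the $\varrho/2$-Hölder norm is $O_P(1)$, again by Kolmogorov's theorem.

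Put $U_i=\sqrt{m_i}(\hat\gamma_i^*-\mathrm E^*\hat\gamma_i^*)$. On events of probability arbitrarily close to one, the preceding bounds hold with fixed constants. Along every sequence of data sets from these events, $U$ satisfies the hypotheses of Lemma 5, by (A.5) and Lyapunov's theorem. The conclusions of the lemma therefore hold conditionally, in probability. Since $\hat\gamma=\gamma+O_P(n^{-1/2})$ uniformly, they also hold for the Gaussian fields of the PB.

The bootstrap field is $SSB^*=|\Pi U|^2$ for the PB and the modified NPB. For the NPB it is
$$SSB^*=|\Pi(U+\tilde\gamma\mu)|^2=|\Pi U|^2+2\tilde\gamma\langle\Pi\mu,U\rangle+\tilde\gamma^2|\Pi\mu|^2.$$
If $k$ is constant, then $|\mu|\to0$ and $\Delta\to0$. By Lemma 5(ii), all three methods then have limiting size $\alpha$.

Let $k\to\infty$. The middle term is $o_P(\sqrt k)$ by Lemma 5(i). For the NPB,
$$\mathrm E^*|\Pi U|^2=\tilde V\sum_i\Pi_{ii}\frac{n_i}{m_i}=\tilde V\{k(1+h)+O(1)\},\qquad|\Pi\mu|^2=kh-\frac{k^2}{n-k}.$$
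Also $\bar\kappa_1=1-k/n$ for this method, and $kn^{-1/2}\le\sqrt{kh}=o(\sqrt k)$. Consequently, for all three methods,
$$SSB^*(s,t)=k\{A\gamma(s,s)\gamma(t,t)+A'\gamma(s,t)^2\}+\sqrt k\,W_k^*(s,t),$$
where $W_k^*\xrightarrow{d}\mathbb G$ conditionally, in probability. For the PB and the modified NPB, $A=A'=1$. For the NPB,
$$A=(1+h)\bar\kappa_2,\qquad A'=2(1+h)\bar\kappa_2-\bar\kappa_1,\qquad A+A'=2+\Delta.$$

In each case $A,A'\to1$, so the function in braces attains its maximum $(A+A')\sigma^4$ exactly on $\mathcal M$. By (A.6),
$$C_\alpha^*=k(A+A')\sigma^4+\sqrt k\{q_\alpha+o_P(1)\},$$
where $q_\alpha$ is the upper $\alpha$-quantile of $L$. Since $c_4=0$, the proof of Theorem 3 gives $(T_{\max}-2k\sigma^4)/\sqrt k\xrightarrow{d}L$. Therefore
$$P(T_{\max}>C_\alpha^*)=P\{L>q_\alpha+\sigma^4\sqrt k\,(A+A'-2)\}+o(1).\tag{A.7}$$
The distribution function of $L$ is continuous and is strictly increasing near $q_\alpha$. Both parts of the theorem follow. ∎

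## References

Bickel, P. J. and Freedman, D. A. (1983). Bootstrapping regression models with many parameters. In *A Festschrift for Erich L. Lehmann*. Wadsworth.

Boente, G., Rodriguez, D. and Sued, M. (2018). Testing equality between several populations covariance operators. *Ann. Inst. Statist. Math.* 70.

Boos, D. D. and Brownie, C. (1995). ANOVA and rank tests when the number of treatments is large. *Statist. Probab. Lett.* 23.

Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields* 162.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Dette, H. and Kokot, K. (2022). Detecting relevant differences in the covariance operators of functional time series: a sup-norm approach. *Ann. Inst. Statist. Math.* 74.

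Einmahl, U. and Li, D. (2008). Characterization of LIL behavior in Banach space. *Trans. Amer. Math. Soc.* 360.

Giessing, A. (2023). Gaussian and bootstrap approximations for suprema of empirical processes. arXiv:2309.01307.

Guo, J., Zhou, B. and Zhang, J.-T. (2016). A supremum-norm based test for the equality of several covariance functions. arXiv:1609.04232.

Jiménez-Gamero, M. D. and Franco-Pereira, A. M. (2021). Testing the equality of a large number of means of functional data. *J. Multivariate Anal.* 185.

Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* 23.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lopes, M. E. and Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.

Nourdin, I., Peccati, G. and Viens, F. (2014). Comparison inequalities on Wiener space. *Stochastic Process. Appl.* 124.

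Paparoditis, E. and Sapatinas, T. (2016). Bootstrap-based testing of equality of mean functions or equality of covariance operators for functional data. *Biometrika* 103.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.

Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes*. Springer.

Tsirel'son, V. S. (1975). The density of the distribution of the maximum of a Gaussian process. *Theory Probab. Appl.* 20.

van Handel, R. (2017). Structured random matrices. In *Convexity and Concentration*. Springer.
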